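# Learning ReLU dynamical systems at the edge of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the weight matrix of $x_{t+1}=\mathrm{relu}(\Theta^\star x_t)+\xi_t$ in $\mathbb R^d$ from one trajectory, when the stability margin is small or zero. No margin is needed: if $\|\Theta^\star\|_{\rm op}\le1$, a convex program attains Frobenius error $\epsilon$ from $\exp(O(d/\epsilon^2))$ samples. We prove a matching lower bound for $\epsilon\ge d^{-1/2}$. In particular, the sample complexity reaches $e^{\Omega(d^2)}$, where the known lower bound was exponential in $d$. For a fixed large dimension and margin $n^{-1/2}$, the minimax error after $n$ steps is $n^{-a}$ with $a\asymp1/d^2$, although the model is parametric. The analysis rests on two results: i) every nonexpansive map that fixes the origin, when driven by Gaussian noise, dissipates energy at most $\delta$ during an expected $(\delta/d)^{O(d^2)}$ fraction of steps, and ii) a cascade of ReLU neurons on separated time scales shows that the exponent $d^2$ is necessary.

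## 1 Introduction

This paper concerns the ReLU dynamical system
$$x_{t+1}=\mathrm{relu}(\Theta^\star x_t)+\xi_t,\qquad x_0=0,\tag{1}$$
where the $\xi_t\sim\mathcal N(0,I_d)$ are independent and $\Theta^\star$ must be estimated from $x_1,\dots,x_{n+1}$. Let
$$\mathcal M_\rho=\{\Theta:\Theta^\top\Theta\preceq\rho I\},$$
and call $1-\rho\ge0$ the *stability margin*. Let $n^\star(d,\epsilon,\rho)$ be the least $n$ for which some estimator has $\|\widehat\Theta-\Theta^\star\|_F\le\epsilon$ with probability at least $3/4$, for every $\Theta^\star\in\mathcal M_\rho$.

Foster, Rakhlin and Sarkar (2020) proved that (1) can be learned at rate $n^{-1/2}$, with a constant that is exponential in $d/(1-\rho)$. For linear systems, and for link functions with slope bounded away from zero, the margin can be dropped at essentially no cost (Simchowitz et al., 2018; Jain et al., 2021). We ask what happens for the ReLU.

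- Can $\Theta^\star$ be recovered uniformly over $\mathcal M_1$, where there is no margin?
- If so, does the parametric rate survive as the margin vanishes, and if not, what replaces it?

### 1.1 On the role of the stability margin

The $j$th row $\theta_j$ of $\Theta^\star$ affects the data only when neuron $j$ *fires*, that is, when $\langle\theta_j,x_t\rangle>0$. The existing analysis uses the margin to keep the state near the origin, where noise can make any neuron fire. Without a margin the state may escape to infinity. However, the ReLU destroys the energy that it clips, and the noise supplies energy at a bounded rate.

**Proposition 1.** *Suppose that $\Theta^{\star\top}K\Theta^\star\preceq K$ for a diagonal matrix $K\succeq I$. Then $\mathbb E\|x_t\|^2\le t\operatorname{tr}K$ and*
$$\frac1n\sum_{t=1}^n\mathbb E\|(\Theta^\star x_t)_-\|^2\le\operatorname{tr}K.$$

The hypothesis is the diagonal Lyapunov condition of Foster et al. with the margin removed. For $K=I$, the proposition suggests that a neuron of norm $\epsilon$ is typically within $\sqrt d/\epsilon$ standard deviations of firing, and so fires with frequency at least $e^{-O(d/\epsilon^2)}$. Two issues remain.

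- *Attainability.* To silence a neuron this well, a network with no bias terms and with noise in every coordinate must produce an extremely reliable inhibitory signal. Can it?
- *Fixed dimension.* As $\epsilon\to0$, does the number of neurons limit how reliable that signal can be?

### 1.2 Contributions

The answer to both of these is yes. For $d$ above an absolute constant, we prove the following.

- **No margin.** For $d^{-1/2}\le\epsilon\le c$, we have $\log n^\star(d,\epsilon,1)\asymp d/\epsilon^2$.
- **Vanishing margin.** For $1-\rho=n^{-1/2}$ and large $n$, the minimax error lies between $n^{-C/d^2}$ and $n^{-c/d^2}$.

One efficient estimator attains both upper bounds without knowing the margin. The main tool for the second is an occupation bound for arbitrary nonexpansive maps, whose exponent has the optimal order.

### 1.3 Related work

The closest results are the ReLU upper bound of Foster et al. (2020, Theorem 3) and the lower bound of Jain et al. (2021, Theorem 4). We compare with both at the end of Section 3. The recovery guarantees for generalized linear systems in Sattar and Oymak (2020), Jain et al. (2021) and Ziemann and Tu (2022) require a link with slope bounded away from zero, which excludes the ReLU.

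Tsiamis and Pappas (2021) show that chains of linear states can be exponentially hard to identify when noise enters only a few coordinates. In (1) it enters all of them. Bykhovskaya and Duffy (2025) study estimation near a unit root in the dynamic Tobit model, a scalar autoregression with the noise inside the ReLU.

### 1.4 Notation

We assume $d\ge2$. We write $u_+=\mathrm{relu}(u)=\max\{u,0\}$ and $u_-=(-u)_+$, coordinatewise for vectors. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Intervals of time contain only integers.

## 2 Dissipation, Quiet Times, and Firing

Let $f:\mathbb R^d\to\mathbb R^d$ be nonexpansive, meaning 1-Lipschitz in the Euclidean norm, with $f(0)=0$. Consider
$$x_{t+1}=f(x_t)+\xi_t.\tag{2}$$

**Definition 1.** The *dissipation* of a pair of points is
$$D(x,y)=\|x-y\|^2-\|f(x)-f(y)\|^2\ge0,$$
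and $D(x)=D(x,0)$. Given $\delta>0$, a time $t$ is *quiet* if $D(x_t)\le\delta$.

The process (2) may be transient, and its average dissipation may be as large as $d$. Even so, quiet times have a frequency that is polynomial in $\delta$, uniformly over all maps and horizons.

**Theorem 1.** *For every such $f$, every $\delta\in(0,1]$, every $n\ge1$ and every initial state with $\|x_0\|^2\le n$,*
$$\frac1n\sum_{t=1}^n\mathbb P\big(D(x_t)\le\delta\big)\ge(\delta/d)^{Cd^2}.$$

The proof maintains a simplex of noiseless orbits that moves almost rigidly, beginning with the single vertex $0$. If the noisy state stays close to the simplex, it is quiet with fair probability. Otherwise, its typical displacement supplies a new vertex on a shorter time scale. Steering the state into the enlarged simplex has probability $(\delta/d)^{O(d)}$. At most $d$ vertices can be added, however many time scales the system has.

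The rigidity estimate is the identity behind the inequality of Zarantonello (1971). The induction on dimension is inspired by the strainers of Burago, Gromov and Perelman (1992).

### 2.1 Quiet times for ReLU systems

If $\Theta\in\mathcal M_1$, then $f(x)=\mathrm{relu}(\Theta x)$ is nonexpansive and
$$D(x)\ge\|(\Theta x)_-\|^2.\tag{3}$$
At a quiet time, therefore, every neuron with $\|\theta_j\|^2\ge\delta$ is within one standard deviation of firing. ReLU systems also show that the quadratic exponent in Theorem 1 is necessary.

**Proposition 2.** *For $d\ge C$ and $\delta\le c$, there is a system (1) with $\|\Theta^\star\|_{\rm op}<1$ such that $\mathbb P(D(x_t)\le\delta)\le\delta^{cd^2}$ for all large $t$.*

## 3 Algorithms and lower bounds for ReLU systems

**Background: pseudogradients.** The GLMtron algorithm of Kakade et al. (2011), applied to trajectories by Foster et al., seeks a zero of $\sum_t(\mathrm{relu}(\Theta x_t)-x_{t+1})x_t^\top$. We make two changes. A ridge term keeps the estimate small on small rows that never fire. A small leak in the link controls the noise when the states are unbounded.

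### 3.1 Algorithm and guarantees

> **Algorithm 1.** Let $\lambda=n^{-1/4}$ and $\sigma(u)=\max\{u,\lambda^2u\}$. Return the unique solution $\widehat\Theta$ of
> $$\frac1n\sum_{t=1}^n\big(\sigma(\Theta x_t)-x_{t+1}\big)x_t^\top+\lambda\Theta=0.$$

The left side is the gradient of a $\lambda$-strongly convex function with smoothness at most $\lambda+\frac1n\sum_t\|x_t\|^2$. Gradient descent thus approximates $\widehat\Theta$ in polynomial time.

**Theorem 2.** *Let $\epsilon\in(0,1/2]$. In each of the following cases, Algorithm 1 has $\|\widehat\Theta-\Theta^\star\|_F\le\epsilon$ with probability at least $3/4$.*

1. ***No margin.*** *$\Theta^{\star\top}K\Theta^\star\preceq K$ for a diagonal $K\succeq I$, and $n\ge\exp(C\operatorname{tr}(K)/\epsilon^2)$.*
2. ***Positive margin.*** *$\Theta^\star\in\mathcal M_\rho$ with $\rho\in[1/2,1)$, and*
$$n\ge\min\Big\{\frac{(d/\epsilon)^{Cd^2}}{1-\rho},\ \frac{\epsilon^{-C}}{(1-\rho)^{Cd}}\Big\}.$$

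The next theorem shows that each of the three exponents has the right order.

**Theorem 3.** *Suppose that $d\ge C$, $\epsilon\le c$ and $0\le1-\rho\le c$. Then*
$$n^\star(d,\epsilon,\rho)\ge\epsilon^{-2}e^{cd\Lambda},\qquad \Lambda=\min\Big\{\log\frac1{1-\rho},\ d\log\Big(1+\frac1{d\epsilon^2}\Big)\Big\}.$$

In the hard instance, a population of neurons collects energy from the noise and passes it along a chain of increasingly slow neurons. The whole chain inhibits one target neuron. For the target to fire, a large deviation must occur on many time scales at once, and each scale costs a factor $e^{-cd}$.

**Corollary 1.** *Let $d\ge C$.*

1. *If $d^{-1/2}\le\epsilon\le c$ and $0\le1-\rho\le c$, then*
$$\log n^\star\asymp d\min\Big\{\log\frac1{1-\rho},\ \frac1{\epsilon^2}\Big\}.$$
2. *If $\epsilon\le1/d$ and $\epsilon^{d^2}\le1-\rho\le c$, then*
$$\log n^\star\asymp\log\frac1\epsilon+d\min\Big\{\log\frac1{1-\rho},\ d\log\frac1\epsilon\Big\}.$$
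3. *If $n\ge d^{Cd^2}$ and $1-\rho=n^{-1/2}$, then the minimax error $\inf\{\epsilon:n^\star(d,\epsilon,\rho)\le n\}$ lies between $n^{-C/d^2}$ and $n^{-c/d^2}$.*

In part 3 the system forgets its initial state on the time scale $\sqrt n$, far shorter than the trajectory. The slow rate comes from the rarity of firing, which persists in equilibrium by Proposition 2.

**Detailed comparison with related work.** The squared error bound of Foster et al. contains the factor $\exp(8\rho\operatorname{tr}(K)/(1-\rho))$, and they leave open whether exponential dependence on $1/(1-\rho)$ is needed. Theorem 2(1) gives a sample complexity independent of $\rho$ on their whole class. Their bound has better dependence on $n$ when $d$ and $\rho$ are fixed. Theorem 3 shows that such dependence cannot hold uniformly in $\rho$.

Jain et al. prove a lower bound exponential in $d$ for $\|\Theta^\star\|_{\rm op}\le1/2$. We take from them the idea of hiding the unknown parameter in a row that the other neurons keep inactive. The cascade is the new ingredient. It multiplies the exponent by $\Lambda$ and changes the dependence on $\epsilon$.

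## 4 Discussion

ReLU systems can be learned without a stability margin, but at a much slower rate than linear systems. Two gaps remain.

First, when $1/d<\epsilon<d^{-1/2}$ and $1-\rho\ge\epsilon^{d^2}$, our bounds on $\log n^\star$ may differ by a factor $\log d$.

Second, when $\epsilon\ll d^{-1/2}$ and the margin is far below $\epsilon^{d^2}$, the bounds do not match. At $\rho=1$ and $\epsilon\le1/d$ we prove only $\epsilon^{-cd^2}\le n^\star\le e^{Cd/\epsilon^2}$. Theorem 1 controls the expected number of quiet times without a margin, but we use the margin to turn this into a statement about a typical trajectory.

It would also be interesting to treat non-Gaussian noise.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
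- Yu. Burago, M. Gromov and G. Perelman. A. D. Alexandrov spaces with curvature bounded below. *Russian Math. Surveys*, 1992.
- A. Bykhovskaya and J. Duffy. Estimation of a dynamic Tobit model with a unit root. arXiv:2512.12110, 2025.
- D. Foster, A. Rakhlin and T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. arXiv:2004.14681, 2020.
- P. Jain, S. Kowshik, D. Nagaraj and P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. arXiv:2105.11558, 2021.
- S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.
- Y. Sattar and S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. arXiv:2002.08538, 2020.
- M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. arXiv:1802.08334, 2018.
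- A. Tsiamis and G. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.
- E. Zarantonello. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*, 1971.
- I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.

## A Basic technical results

**Lemma 1.** *Let $\beta\in(0,1)$.*

*(a) (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $V=I+\sum_{t=1}^nx_tx_t^\top$ and fix $j$. With probability at least $1-\beta$,*
$$\Big\|V^{-1/2}\sum_{t=1}^n\xi_{t,j}x_t\Big\|^2\le\log\det V+2\log(1/\beta).$$

*(b) (Boucheron et al., 2013, Theorem 5.5.) If $F$ is $L$-Lipschitz and $\xi$ is standard Gaussian, then $\mathbb Ee^{u(F(\xi)-\mathbb EF(\xi))}\le e^{u^2L^2/2}$ for all real $u$.*

*(c) If $X_1,\dots,X_M\in[0,1]$ are adapted to $(\mathcal F_i)$, then with probability at least $1-\beta$,*
$$\sum_iX_i\ge\tfrac12\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]-\log(1/\beta).$$

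Part (c) follows from Markov's inequality. Indeed, $e^{-u}\le1-u/2$ on $[0,1]$, so $\exp\sum_i(\frac12\mathbb E[X_i\mid\mathcal F_{i-1}]-X_i)$ is a supermartingale.

For a sequence $a_0,\dots,a_{L-1}$, the *forward averages* at $t$ are its means over the nonempty intervals $[t,t+j)\subseteq[0,L)$. The *backward averages* use the intervals $[t-j,t)$. The next lemma is the one-sided Hardy–Littlewood inequality.

**Lemma 2.** *If all $a_r\ge0$, then at most $\sum_ra_r/u$ times have a forward average exceeding $u>0$. The same holds for backward averages.*

**Proof.** Take the first such time and an interval starting there with mean above $u$. Repeat to the right of that interval. The resulting intervals are disjoint, cover all such times, and have total length at most $\sum_ra_r/u$. Reverse time for the second claim. ∎

**Lemma 3 (Tracking).** *Suppose that $\|f(x)-c_{r+1}\|^2\le\|x-c_r\|^2+e_r$ for all $x$ and $0\le r<\ell$, and that $\sum_{r=\ell-j}^{\ell-1}e_r\le j$ for $1\le j\le\ell$. Then for every $u>0$, the process (2) satisfies*
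$$\mathbb E\,e^{-\|x_\ell-c_\ell\|^2/(2u)}\ge(1+\ell/u)^{-d}\,e^{-\|x_0-c_0\|^2/(2\ell)}.\tag{4}$$
*If also $\|x_0-c_0\|^2\le20d\ell$ and $0<\gamma\le10^{-7}d^{-4}$, then*
$$\mathbb P\big(\|x_\ell-c_\ell\|^2\le\gamma^5\ell\big)\ge\gamma^{7d}.\tag{5}$$

**Proof.** Apply the identity
$$\mathbb Ee^{-\|v+\xi\|^2/(2u)}=\Big(\frac u{u+1}\Big)^{d/2}e^{-\|v\|^2/(2(u+1))}$$
backward in time, $\ell$ times. The left side of (4) is then at least
$$\Big(\frac u{u+\ell}\Big)^{d/2}\exp\Big(-\frac{\|x_0-c_0\|^2}{2(u+\ell)}-\sum_{j=1}^\ell\frac{e_{\ell-j}}{2(u+j)}\Big).$$
Summation by parts gives $\sum_je_{\ell-j}/(u+j)\le\sum_j1/(u+j)\le\log(1+\ell/u)$. This proves (4).

For $u=\gamma^6\ell$, the right side of (4) is at least $(\gamma^6/2)^de^{-10d}\ge2\gamma^{7d}$. The complement of the event in (5) contributes at most $e^{-1/(2\gamma)}\le\gamma^{7d}$ to the expectation. ∎

## B Proofs from Section 1

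**Proof of Proposition 1.** Write $\|x\|_K^2=x^\top Kx$. Since $K$ is diagonal and $K\succeq I$,
$$\|(\Theta^\star x)_+\|_K^2=\|\Theta^\star x\|_K^2-\|(\Theta^\star x)_-\|_K^2\le\|x\|_K^2-\|(\Theta^\star x)_-\|^2.$$
Hence $\mathbb E\|x_{t+1}\|_K^2\le\mathbb E\|x_t\|_K^2+\operatorname{tr}K-\mathbb E\|(\Theta^\star x_t)_-\|^2$. Both claims follow by summing, since $\mathbb E\|x_{n+1}\|_K^2\ge\operatorname{tr}K=\mathbb E\|x_1\|_K^2$. ∎

## C Proofs from Section 2

This appendix proves Theorem 1. Proposition 2 is proved at the end of Appendix D.2.

### C.1 Frames

Define $\gamma$ by $1/\gamma=\lceil10^7d^4/\delta\rceil$. For $0\le k\le d$, put
$$g_k=400d^2\gamma(k+1)(1+1/d)^{2k}\le\frac{\delta}{2000d}.$$

A *frame* is a matrix $Z=(z^1,\dots,z^k)\in\mathbb R^{d\times k}$. Let $Z_t$ have columns $z^i_t=f^t(z^i)$, and define
$$Q_t(x)=D(x)+\gamma\sum_iD(x,z^i_t),\qquad G_t=\gamma\sum_iD(z^i_t)+\gamma^2\sum_{i<j}D(z^i_t,z^j_t).$$
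Put $S(Z)=\gamma^2\lambda_{\min}(Z^\top Z)$. For $k=0$, empty sums and linear combinations are zero, and $S(Z)=\infty$.

For points $y^i$ and probability weights $p_i$, we have
$$\Big\|x-\sum_ip_iy^i\Big\|^2=\sum_ip_i\|x-y^i\|^2-\sum_{i<j}p_ip_j\|y^i-y^j\|^2.$$
Using this before and after applying $f$ gives
$$\Big\|f(x)-\sum_ip_if(y^i)\Big\|^2=\Big\|x-\sum_ip_iy^i\Big\|^2-\sum_ip_iD(x,y^i)+\sum_{i<j}p_ip_jD(y^i,y^j).\tag{6}$$

Call $a\in[\gamma/2,2\gamma]^k$ *admissible*. Give weight $a_i$ to $z^i_t$, and give the remaining weight, which is at least $1/2$, to the origin. Then (6) implies
$$\|f(x)-Z_{t+1}a\|^2\le\|x-Z_ta\|^2-\tfrac12Q_t(x)+4G_t.\tag{7}$$
In particular, for admissible $a$,
$$\|x-Z_ta\|^2\le\gamma\ \text{ and }\ G_t\le4g_k\quad\Longrightarrow\quad D(x)\le2\gamma+32g_k\le\delta.\tag{8}$$

The matrix $Z_t^\top Z_t-Z_{t+1}^\top Z_{t+1}$ has entries $\frac12\big(D(z_t^i)+D(z_t^j)-D(z_t^i,z_t^j)\big)$. Its quadratic form at a unit vector is at most $\sqrt d\sum_iD(z_t^i)+\sum_{i<j}D(z_t^i,z_t^j)\le G_t/\gamma^2$. Therefore
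$$S(Z_{t+1})\ge S(Z_t)-G_t.\tag{9}$$

**Definition 2.** For an integer $\tau\ge1/\gamma$, a state $x$ is *$(k,\tau)$-framed* if there are $Z\in\mathbb R^{d\times k}$ and $\alpha\in\mathbb R^k$ such that:

- (F1) $\|x-Z\alpha\|^2\le\tau$;
- (F2) $\|\alpha-\gamma\mathbf 1\|_\infty\le k\gamma/(4d)$;
- (F3) $S(Z)\ge\tau/24$;
- (F4) $\sum_{0\le t<\tau}G_t\le g_k\tau$.

### C.2 Proof of Theorem 1

**Lemma 4.** *Let $\pi_k=\gamma^{16d(d+1-k)}$. If $0\le k\le d$ and $x_0$ is $(k,\tau)$-framed, then the expected number of quiet times in $[1,\tau)$ is at least $\pi_k\tau$.*

**Proof.** We use downward induction on $k$. The induction hypothesis will be invoked only when $k<d$.

*Step 1: shortening the window.* Put $L=\lfloor\gamma\tau\rfloor$ and $g'=(1+1/d)g_k$. There is a time $t_1\in[\tau/(20d),\tau-L]$ at which all forward averages of $G$ are at most $g'$ and all backward averages are at most $1/4$. Indeed, by Lemma 2 the number of excluded times in $[0,\tau)$ is at most
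$$\frac{d\tau}{d+1}+4g_k\tau+\frac\tau{20d}+1+\gamma\tau<\tau.$$
By (7), Lemma 3 applies with $c_r=Z_r\alpha$ and $e_r=4G_r$. So with probability at least $\gamma^{7d}$,
$$\|x_{t_1}-Z_{t_1}\alpha\|^2\le\gamma^5\tau.\tag{10}$$
If $\tau\le\gamma^{-4}$, then (8) makes $t_1$ quiet. This proves the lemma in that case, since $\gamma^{7d}\ge\pi_k\tau$.

Otherwise, condition on any value of $x_{t_1}$ satisfying (10), and rename $t_1$ as time $0$. From now on we work in $[0,L)$. We have $L\ge\gamma^{-3}$, and (9) gives $S(Z_t)\ge\tau/25$ throughout. Thus
$$\|x_0-Z_0\alpha\|^2\le\gamma L,\qquad\sum_{0\le t<L}G_t\le g'L,\qquad\lambda_{\min}(Z_t^\top Z_t)\ge\frac L{25\gamma^3}.\tag{11}$$

*Step 2: choosing good times.* Let $q_t=\mathbb EQ_t(x_t)$. By (7), for $t\le L$,
$$\mathbb E\|x_t-Z_t\alpha\|^2+\tfrac12\sum_{r<t}q_r\le\gamma L+dL+4g'L\le2dL.\tag{12}$$
Write $x_t=Z_ta_t+x_t^\perp$, with $x_t^\perp$ orthogonal to the columns of $Z_t$. The event
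$$E_t=\{\|x_t-Z_t\alpha\|^2\le16dL\}$$
has probability at least $7/8$. On $E_t$, (11) gives
$$\|a_t-\alpha\|\le(400d\gamma^3)^{1/2}\le\gamma/(8d),\tag{13}$$
so $a_t$ is admissible.

Let $m_t$ be a median of $\|x_t^\perp\|^2$, and put $\ell_t=\lfloor m_t\rfloor+1$. Call $t$ *reachable* if some $s\in[0,t)$ satisfies
$$\ell_s\le t-s\le\ell_t/\gamma.\tag{14}$$

We claim that at most $4\gamma L$ times are unreachable. Set $u_0=0$ and, while $u_i<L$, set
$$u_{i+1}=\min\Big\{L,\ \min_{u_i\le t<L}(t+\ell_t)\Big\}.$$
The first block $[0,u_1)$ has length at most $\ell_0\le2\gamma L$. Now let $t\in[u_i,u_{i+1})$ with $i\ge1$. Then $u_i=s+\ell_s$ for some $s\ge u_{i-1}$, so
$$\ell_s\le t-s\le u_{i+1}-u_{i-1},\qquad\ell_t\ge u_{i+1}-t.$$
Hence (14) holds for all but at most $\gamma(u_{i+1}-u_{i-1})$ times in this block. Summing over the blocks proves the claim.

Let $\mathcal T$ be the set of reachable times $t\le(1-\gamma)L$ at which:

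- all forward averages of $G$ are at most $(1+1/d)^2g_k$;
- all backward averages of $G$ are at most $1/4$;
- all forward averages of $q$ are at most $32d^2$.

Under our conditioning this set is deterministic. By Lemma 2, (11) and (12),
$$|\mathcal T|\ge L\Big(\frac1{d+1}-4g'-\frac1{8d}-5\gamma\Big)\ge\frac L{4d}.$$

*Step 3: adding a vertex.* Fix $t\in\mathcal T$, choose $s$ as in (14), and put $\ell=t-s$. With probability at least $3/8$, the event $E_s$ holds and $\|x_s^\perp\|^2\le m_s\le\ell$. Given such an $x_s$, apply Lemma 3 from time $s$ with $c_r=Z_ra_s$. It follows that
$$F=E_s\cap\{\|x_t-Z_ta_s\|^2\le\gamma^5\ell\}\qquad\text{has}\qquad\mathbb P(F)\ge\tfrac38\gamma^{7d}.$$
If $\ell\le\gamma^{-4}$, then $t$ is quiet on $F$ by (8). In this case put $I_t=\{t\}$.

Suppose instead that $\ell>\gamma^{-4}$. Put
$$\tau'=\lfloor\gamma^3\ell\rfloor\ge1/\gamma,\qquad I_t=[t,t+\tau')\subseteq[0,L),\qquad h=(\gamma\ell/8)^{1/2}.$$
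By (14), $m_t\ge\gamma\ell-1\ge4h^2>0$, which forces $k<d$. We show that on $F$ the state $x_t$ is $(k+1,\tau')$-framed.

Consider the following three conditions on $x_t$:
$$\|x_t^\perp\|\ge2h,\qquad E_t,\qquad\sum_{r\in I_t}\mathbb E[Q_r(x_r)\mid x_t]\le128d^2\tau'.$$
They have probabilities at least $1/2$, $7/8$ and $3/4$, so some fixed point $y\in\mathbb R^d$ satisfies all three. Let $\vartheta=h/\|y^\perp\|\le1/2$ and
$$v=(1-\vartheta)Z_t\alpha+\vartheta y=Z_tb+v^\perp.$$
Then $\|v^\perp\|=h$, and $b$ is admissible by (13). The new frame and weights are
$$Z'=(Z_t,v),\qquad\alpha'=(a_s-\gamma b,\ \gamma).$$

For (F1), note that $Z'\alpha'=Z_ta_s+\gamma v^\perp$. On $F$ this gives $\|x_t-Z'\alpha'\|^2\le(2\gamma h)^2=\gamma^3\ell/2\le\tau'$.

For (F2), use (13) and $\gamma/(8d)+2\gamma^2\le\gamma/(4d)$.

For (F3), we have $\lambda_{\min}(Z_t^\top Z_t)\ge h^2$ and $\|b\|\le1$. So for $w\in\mathbb R^k$ and $u\in\mathbb R$,
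$$\|Z_tw+uv\|^2\ge h^2\big(\|w+ub\|^2+u^2\big)\ge\tfrac13h^2\big(\|w\|^2+u^2\big).$$
Thus $S(Z')\ge\gamma^3\ell/24\ge\tau'/24$.

For (F4), let $v_r=f^{r-t}(v)$, and let $(y_r)_{r\ge t}$ follow (2) from $y_t=y$. Put
$$W_r=\mathbb E\|v_r-(1-\vartheta)Z_r\alpha-\vartheta y_r\|^2,$$
so that $W_t=0$. Apply (6) with $x=v_r$, weight $\vartheta$ on $y_r$, weights $(1-\vartheta)\alpha_i$ on $z_r^i$, and the remaining weight on the origin. The noise in $y_{r+1}$ adds $\vartheta^2d$, and we obtain
$$W_{r+1}\le W_r+\tfrac d4-\tfrac14Q_r(v_r)+4G_r+\tfrac12\mathbb EQ_r(y_r).$$
Summing over $I_t$ gives
$$\sum_{r\in I_t}Q_r(v_r)\le(d+64g_k+256d^2)\tau'\le400d^2\tau'.$$
Adding the column $v$ changes $G_r$ to $G_r+\gamma Q_r(v_r)$. The mean of this over $I_t$ is at most $(1+1/d)^2g_k+400d^2\gamma\le g_{k+1}$, which is (F4).

*Step 4: counting.* Note that $\pi_{d+1}=1$. In both cases of Step 3, the expected number of quiet times in $I_t$ is at least $\frac38\gamma^{7d}\pi_{k+1}|I_t|$. In the second case this uses the Markov property and the induction hypothesis.

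Repeatedly choose $I_t$ for the first $t\in\mathcal T$ that is not yet covered. This gives disjoint intervals of total length at least $|\mathcal T|$. Including the probability of (10), the expected number of quiet times is at least
$$\gamma^{7d}\cdot\tfrac38\gamma^{7d}\pi_{k+1}\cdot\frac L{4d}\ge\gamma^{16d}\pi_{k+1}\tau=\pi_k\tau.\qquad∎$$

**Proof of Theorem 1.** If $n\ge1/\gamma$, then $x_0$ is $(0,n)$-framed. Lemma 4 gives frequency at least $\gamma^{16d(d+1)}\ge(\delta/d)^{Cd^2}$.

If $n<1/\gamma$, apply (5) with $c_r=0$ and $e_r=0$. With probability at least $\gamma^{7d}$ we have $D(x_n)\le\|x_n\|^2\le\delta$. The frequency is therefore at least $\gamma^{7d+1}$. ∎

## D Proofs from Section 3

### D.1 Proof of Theorem 2

Assume the hypothesis of Proposition 1, and put $B=\operatorname{tr}K\ge d$. Then $\|\theta_j\|^2\le\operatorname{tr}(\Theta^{\star\top}K\Theta^\star)\le B$. Define
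$$\mu_t=(\Theta^\star x_{t-1})_+,\qquad b_{t,j}=\frac{\langle\theta_j,\mu_t\rangle_-}{\|\theta_j\|},\qquad p_j=\frac1n\sum_{t=1}^ne^{-b_{t,j}^2},$$
with $b_{t,j}=0$ if $\theta_j=0$.

**Lemma 5.** *Let $\omega=CB^2n^{-1/4}\log(nB)$. With probability at least $0.9$, for all $j$,*
$$\|\widehat\theta_j-\theta_j\|^2\le\min\{2\|\theta_j\|^2+\omega,\ \omega/p_j\}.$$

**Proof.** We first show that for $\theta_j\ne0$ and any unit vector $u$,
$$\mathbb P\big(\langle\theta_j,x_t\rangle\ge\|\theta_j\|,\ |\langle u,x_t\rangle|\ge1\ \big|\ x_0,\dots,x_{t-1}\big)\ge ce^{-b_{t,j}^2}.\tag{15}$$
Put $b=b_{t,j}$ and $v=(b+3)\theta_j/\|\theta_j\|$, and fix a plane containing $u$ and $v$. In this plane take the disc of radius $1/2$ centered at $v\pm\frac32u$, where the sign is that of $\langle u,\mu_t+v\rangle$. The event in (15) holds whenever the projection of $\xi_{t-1}$ lies in this disc. That has probability at least $\frac18e^{-(b+5)^2/2}\ge ce^{-b^2}$.

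Let $\Gamma=CB\log(nB)$. With probability at least $0.9$, the following all hold.

1. $\sum_t\|x_t\|^2\le40n^2B$ and $\frac1n\sum_t\|(\Theta^\star x_t)_-\|^2\le\Gamma$.
2. For all $j$ and $\Delta$, $\big(\sum_t\xi_{t,j}\langle\Delta,x_t\rangle\big)^2\le\Gamma\big(\|\Delta\|^2+\sum_t\langle\Delta,x_t\rangle^2\big)$.
3. For all nonzero rows and all unit $u$, at least $cnp_j-\Gamma$ times satisfy $\langle\theta_j,x_t\rangle\ge\|\theta_j\|$ and $|\langle u,x_t\rangle|\ge1/2$.

Item 1 follows from Proposition 1 and Markov's inequality. Item 2 then follows from Lemma 1(a). For item 3, apply (15) and Lemma 1(c) on a net of the sphere of mesh $1/(2n\sqrt{40B})$, whose log-cardinality is at most $Cd\log(nB)$. Item 1 extends the conclusion to all $u$.

Fix $j$, and write $\theta=\theta_j$ and $\Delta=\widehat\theta_j-\theta$. Put
$$U=\frac1n\sum_t\langle\Delta,x_t\rangle^2,\qquad\mathcal E=\frac1n\sum_t\big(\sigma(\langle\widehat\theta_j,x_t\rangle)-\sigma(\langle\theta,x_t\rangle)\big)\langle\Delta,x_t\rangle.$$
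Every summand of $\mathcal E$ is nonnegative, and $\mathcal E\ge\lambda^2U$. We also have
$$x_{t+1,j}=\sigma(\langle\theta,x_t\rangle)+\lambda^2\langle\theta,x_t\rangle_-+\xi_{t,j}.$$
Take the inner product of row $j$ of the estimating equation with $\Delta$. Using items 1 and 2 and $\lambda^2=n^{-1/2}$,
$$\mathcal E+\lambda\langle\widehat\theta_j,\Delta\rangle\le2\lambda^2\sqrt{\Gamma(U+\|\Delta\|^2)}\le\tfrac{\lambda^2}4(U+\|\Delta\|^2)+4\lambda^2\Gamma.$$
Since $\langle\widehat\theta_j,\Delta\rangle\ge\frac12\|\Delta\|^2-\frac12\|\theta\|^2$, this gives
$$\|\Delta\|^2\le2\|\theta\|^2+16\lambda\Gamma,\qquad\mathcal E\le6\lambda\Gamma.$$
The first bound of the lemma follows.

If $\|\Delta\|\ge2\|\theta\|$, then $\|\Delta\|^2\le32\lambda\Gamma\le\omega/p_j$. Otherwise, use item 3 in the direction of $\Delta$. At each time it counts, the summand of $\mathcal E$ is at least $\|\Delta\|^2/4$. Hence $cp_j\|\Delta\|^2\le24\lambda\Gamma+4B\Gamma/n$, which gives the second bound. ∎

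**Part 1.** Let $a_j=\frac1n\sum_t\langle\theta_j,\mu_t\rangle_-^2$. Conditional Jensen and Proposition 1 give $\mathbb E\sum_ja_j\le B$. So $\sum_ja_j\le10B$ with probability at least $0.9$.

Jensen's inequality also gives $p_j\ge\exp(-a_j/\|\theta_j\|^2)$ for nonzero rows. Every row therefore has $p_j\ge n^{-1/8}$ or $\|\theta_j\|^2\le8a_j/\log n$. By Lemma 5 and $d\le B\le\log n$,
$$\|\widehat\Theta-\Theta^\star\|_F^2\le\frac{160B}{\log n}+d\omega n^{1/8}\le\frac{CB}{\log n}\le\epsilon^2.$$

**Part 2.** Now $B=d$ and $\mathbb E\|x_t\|^2\le d/(1-\rho)$. Put $\delta=\epsilon^2/(4d)$, and call row $j$ *large* if $\|\theta_j\|^2\ge\delta$. Divide time into $M=\lfloor n/\tau\rfloor$ blocks $(i\tau,(i+1)\tau]$. Call a block *good* if $\|x_{i\tau}\|^2\le40d/(1-\rho)$.

For a large row and a good block, the block average of $e^{-b_{t,j}^2}$ has conditional expectation at least $p$ given the past. This holds for either of the following choices of $(\tau,p)$.

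- *Choice 1: $\tau=\lceil40d/(1-\rho)\rceil$ and $p=(\epsilon/d)^{Cd^2}$.* By (3), a quiet time has $\langle\theta_j,x_t\rangle\ge-\|\theta_j\|$. Given $\mu_t$, this has probability at most $e^{-(b_{t,j}-1)_+^2/2}\le2e^{-b_{t,j}^2/4}$. Apply Theorem 1 from time $i\tau$, followed by Jensen's inequality for the fourth power.
- *Choice 2: $\tau=1+\lceil1/(1-\rho)\rceil$ and $p=(1-\rho)^{Cd}$.* Keep only the last time of the block, where $b_{t,j}\le\|x_{t-1}\|$. Apply (4) with $c_r=0$, $e_r=0$, $u=1/2$ and $\ell=\tau-1$. This gives the lower bound $\tau^{-1}(2\tau)^{-d}e^{-20d}$.

With probability at least $0.95$, at least half of the blocks are good. Suppose that $M\ge8\log(20d)/p$. By Lemma 1(c), with probability at least $0.9$ every large row then has $p_j\ge p/16$. Lemma 5 gives
$$\|\widehat\Theta-\Theta^\star\|_F^2\le\epsilon^2/2+16d\omega/p.$$
It therefore suffices that $n\ge\tau\,(d/(\epsilon p))^C$. The two choices give the two stated bounds. ∎

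### D.2 Proof of Theorem 3

Notation in this subsection is local.

#### D.2.1 The cascade

Fix integers $m,k,s\ge1$, and put
$$R=4^s,\qquad\kappa=\frac1{kR},\qquad T_i=16kR^{2i+1}\quad(0\le i\le k).$$
Write a vector in $\mathbb R^{m+k}$ as $y=(u_1,\dots,u_m,y_1,\dots,y_k)$. Define the linear forms
$$w_0=\frac{\sum_au_a}{\sqrt{mT_0}},\qquad w_i=\frac{y_i}{\sqrt{T_i}}\quad(1\le i\le k),\qquad w_{k+1}=0.$$
Let $A$ be the linear map
$$u_a\mapsto\Big(1-\frac\kappa{T_0}\Big)u_a-\frac{w_1}{\sqrt{mT_0}},\qquad y_i\mapsto y_i+\frac{w_{i-1}-w_{i+1}-\kappa w_i}{\sqrt{T_i}}.$$

Put $W=\|u\|^2/T_0+\sum_{i\ge1}w_i^2$. Then $W\ge\sum_{i\ge0}w_i^2$ and $W\ge\|y\|^2/T_k$. The cross terms in $\langle y,Ay-y\rangle$ cancel, leaving $-\kappa W$. Also $\|Ay-y\|^2\le11W/T_0\le\kappa W$. Therefore
$$\|Ay\|^2\le\|y\|^2-\kappa W.\tag{16}$$

#### D.2.2 A Lyapunov function for each time scale

Call $z=r/T_j$ a *rate of level $j$* if $1\le j\le k$ and $r\in\{4,4^2,\dots,4^s\}$. The numbers $zT_0$ are distinct integer powers of $4$, and every rate is less than $1$.

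**Lemma 6.** *For each rate $z$ there is a $\sqrt{6/z}$-Lipschitz function $q_z\ge0$ on $\mathbb R_+^{m+k}$, with $q_z(0)=0$, such that for all $y\ge0$ and standard Gaussian $\xi$,*
$$\mathbb E\,q_z\big((Ay+A\xi)_+\big)\ge(1-z)q_z(y)+c\sqrt m,\tag{17}$$
$$\sum_zz\,q_z(y)\le12\sqrt R\sum_{i=0}^kw_i.\tag{18}$$

**Proof.** Fix $z=r/T_j$. For $-1\le i\le k$, put $\omega_i=1+\frac{i+1}{k+1}\in[1,2]$ and
$$P_i=\begin{cases}\omega_i/\sqrt r&i\le j,\ j-i\text{ even},\\ \omega_i\sqrt r/2&i<j,\ j-i\text{ odd},\\ (2R^2)^{j-i}P_j&i>j.\end{cases}$$
Set $P_{k+1}=0$. Every $P_i$ is at most $\sqrt r$, and
$$P_{i-1}+\kappa P_i\le\begin{cases}P_{i+1}&0\le i<j,\\ zT_iP_i&j\le i\le k.\end{cases}\tag{19}$$
For $i<j$, this holds because $P_{i+1}-P_{i-1}\ge1/(k\sqrt r)\ge\kappa\sqrt r$. For $i=j$, use $P_{j-1}\le rP_j/2$. For $i>j$, use $P_{i-1}=2R^2P_i$ and $zT_i\ge4R^2$.

Let $\ell=(T_0P_0/P_{-1})^{1/2}$. Since $P_0/P_{-1}\ge2/R$, we have $\ell\ge2$. Define
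$$\psi(u)=\frac1\ell\int_0^\ell(u-v)_+\,dv,\qquad q_z(y)=\sqrt{T_0/m}\,P_0\sum_a\psi(u_a)+\sum_{i=1}^k\sqrt{T_i}\,P_iy_i.$$
The function $\psi$ is 1-Lipschitz, and $0\le\psi(u)=\psi(u_+)\le u_+$.

*Lipschitz constant.* Its square is at most $\sum_{i\ge0}T_iP_i^2$. The quantity $zT_iP_i^2$ is at most $4(4R^2)^{j-i}$ for $i\ge j$, and at most $R^{-2(j-i-1)}$ for $i<j$. These bounds sum to at most $6$.

*Inequality (18).* We have $zq_z(y)\le\sum_{i\ge0}zT_iP_iw_i$. From the definition of $P_i$, $zT_iP_i\le2\sqrt r\,2^{-|i-j|}$. Now use $\sum_r\sqrt r\le2\sqrt R$ and $\sum_j2^{-|i-j|}\le3$.

*Inequality (17).* Each of the first $m$ coordinates of $A\xi$ is a centered Gaussian $\zeta$ with variance at least $1/4$. For $u\ge0$,
$$\mathbb E\psi(u+\zeta)-\psi(u)=\frac1\ell\int_0^\ell\mathbb E(\zeta-|u-v|)_+\,dv\ge\frac c\ell\,\mathbf 1\{u\le\ell\}.$$
Let $m'$ be the number of indices $a$ with $u_a\le\ell$. On the first $m$ coordinates, use the last display and the Lipschitz property of $\psi$. On the others, use $v_+\ge v$. The expected increment of $q_z$ is then at least
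$$cm'\sqrt{P_0P_{-1}/m}-P_0(\kappa w_0+w_1)+\sum_{i=1}^kP_i(w_{i-1}-w_{i+1}-\kappa w_i).$$
By (19), the coefficient of $w_0$ is at least $P_{-1}$. The coefficient of each other $w_i$ is at least $-zT_iP_i$, so those terms total at least $-zq_z(y)$. Finally,
$$P_{-1}w_0\ge\frac{P_{-1}\ell(m-m')}{\sqrt{mT_0}}=(m-m')\sqrt{P_0P_{-1}/m}.$$
Since $P_0P_{-1}\ge1/2$, (17) follows. ∎

Run (1) with weight matrix $A$, and define the inhibitory signal
$$Y_t=\eta\sum_{i=0}^kw_i(x_t),\qquad\eta=\frac1{k\sqrt{8R}}.$$

**Lemma 7.** *For $1\le J\le k$ and $t>T_J$,*
$$\mathbb P\Big(Y_t\le\frac{cJs\sqrt m}{kR}\Big)\le2e^{-cmJs}.$$

**Proof.** The chain $\mu_t=(Ax_{t-1})_+$ satisfies $\mu_1=0$ and $\mu_{t+1}=(A\mu_t+A\xi_{t-1})_+$. Let
$$M_{z,t}=q_z(\mu_{t+1})-\mathbb E[q_z(\mu_{t+1})\mid\mu_t].$$
Iterate (17), and sum over the $N=Js$ rates of level at most $J$:
$$\sum_zzq_z(\mu_t)\ge c\sqrt m\sum_z\big(1-(1-z)^{t-1}\big)+\sum_{\nu=0}^{t-2}\sum_zz(1-z)^\nu M_{z,t-1-\nu}.$$
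The first term is at least $cN\sqrt m$, since $z(t-1)\ge4$.

The second term is a sum of martingale differences, each a Lipschitz function of fresh Gaussian noise. By Lemma 1(b) and $\|A\|_{\rm op}\le1$, it is subgaussian with variance proxy at most
$$6\sum_{\nu\ge0}\Big(\sum_z\sqrt z(1-z)^\nu\Big)^2\le6\sum_{z,z'}\frac{\sqrt{zz'}}{\max\{z,z'\}}\le18N.$$
The last step uses that the rates differ by powers of $4$. By (18), it follows that $\sum_iw_i(\mu_t)\ge cN\sqrt{m/R}$ except with probability $e^{-cmN}$.

Finally, $x_t=\mu_t+\xi_{t-1}$, and $\sum_iw_i(\xi_{t-1})$ is a centered Gaussian with variance $\sum_i1/T_i\le1/R$. It removes more than half of this lower bound with probability at most $e^{-cmN^2}$. ∎

#### D.2.3 Reduction to testing

Let $c_0$ be a small absolute constant, fixed below. Suppose that $k,s\ge1$ satisfy
$$k\le c_0d,\qquad kR^3\epsilon^2\le c_0,\qquad1-\rho\le R^{-8k}.\tag{20}$$
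Put $m=d-k-2\ge d/2$. For $x=(y,x_{d-1},x_d)$, define
$$\Theta_\pm x=\Big(Ay,\ \ 0,\ \ -\eta\sum_iw_i\pm2\epsilon x_{d-1}\Big).$$
The square of the last entry is at most $\kappa W/2+8\epsilon^2x_{d-1}^2$. By (16),
$$\|\Theta_\pm\|_{\rm op}^2\le1-\frac\kappa{2T_k}\le1-R^{-8k}\le\rho.$$
Also $\|\Theta_+-\Theta_-\|_F=4\epsilon$.

Under both systems, coordinate $d-1$ of $x_t$ is a standard Gaussian $\zeta_t$ independent of $Y_t$. The two conditional means of $x_{t+1}$ differ by at most $4\epsilon|\zeta_t|$. They coincide unless $Y_t<2\epsilon|\zeta_t|$, and we write $\pi_t$ for the probability of this event. By the chain rule and Cauchy–Schwarz, the divergence between the two trajectory laws satisfies
$$\mathrm{KL}\le8\epsilon^2\sum_{t=1}^n\mathbb E\big[\zeta_t^2\mathbf 1\{Y_t<2\epsilon|\zeta_t|\}\big]\le14\epsilon^2\sum_{t=1}^n\sqrt{\pi_t}.$$

For $t>T_J$, Lemma 7 and a Gaussian tail bound give
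$$\pi_t\le2e^{-cmJs}+2\exp\Big(-\frac{cmJ^2s^2}{k^2R^2\epsilon^2}\Big)\le4e^{-2c_1msJ^2/k}.$$
Here $c_1$ does not depend on $c_0$, since we used only $kR^2\epsilon^2\le1$ and $J\le k$.

Choose $c_0\le1/1500$ small enough that $k\le c_0d$ implies $c_1m/k\ge\log32$. Since $T_{J+1}=16^{sJ}T_1$,
$$\sum_{t\le T_k}\sqrt{\pi_t}\le T_1+2T_1\sum_{J\ge1}2^{-sJ}\le48kR^3.$$
If $n\le c_0\epsilon^{-2}e^{c_1msk}$, it follows that $\mathrm{KL}\le700c_0<1/2$. By Pinsker's inequality, the total variation distance is then below $1/2$. An estimator with error at most $\epsilon$ and success probability $3/4$ would force it to be at least $1/2$. Hence
$$n^\star>c_0\epsilon^{-2}e^{c_1msk}.\tag{21}$$

It remains to satisfy (20) with $sk\ge c\Lambda$. We have $\Lambda\le\epsilon^{-2}$. Since $d\log(1+1/(d\epsilon^2))\ge\frac12\min\{d,\epsilon^{-2}\}$, the hypotheses of the theorem make $\Lambda$ exceed any required absolute constant.

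- If $\Lambda\le12d$, take $s=1$ and $k=\lfloor c_0\Lambda/64\rfloor$. Then $k\le c_0d$, $64k\epsilon^2\le c_0$ and $4^{8k}\le e^\Lambda$.
- If $\Lambda>12d$, take $k=\lfloor c_0d\rfloor$ and $s=\lfloor\Lambda/(12d)\rfloor$. Then $R^8\le e^{\Lambda/d}$, so $R^{8k}\le e^\Lambda$ and $R^3\le R^8-1\le1/(d\epsilon^2)$.

In both cases (20) holds, and (21) proves Theorem 3. ∎

**Proof of Proposition 2.** Use $\Theta_+$ with $\epsilon=0$ and $k=\lfloor c_0d\rfloor$, and let $R$ be the largest power of $4$ not exceeding $\delta^{-1/4}$. For $t>T_k$, Lemma 7 gives $Y_t\ge c/R>\sqrt\delta$ except with probability $2e^{-cmks}\le\delta^{cd^2}$. By (3), $D(x_t)\ge(Y_t)_+^2$. ∎

### D.3 Proof of Corollary 1

If $\epsilon\ge d^{-1/2}$, then $d\log(1+1/(d\epsilon^2))\asymp\epsilon^{-2}$ and $\log(1/\epsilon)\le d$. If $\epsilon\le1/d$, then $\log(1+1/(d\epsilon^2))\asymp\log(1/\epsilon)\asymp\log(d/\epsilon)$. Parts 1 and 2 now follow by comparing Theorems 2 and 3.

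For the lower bound in part 3, take $\epsilon=n^{-C_1/d^2}$ with $C_1\ge1$, so that $\epsilon\le1/d$. Then $d\Lambda\ge\min\{d/2,C_1\}\log n$. Theorem 3 gives $n^\star>n$ once $d$ and $C_1$ exceed an absolute constant.

For the upper bound, let $C_2$ be the constant in Theorem 2(2), and take $\epsilon=n^{-1/(4C_2d^2)}$. The required sample size is at most $n^{3/4}d^{C_2d^2}$, which is at most $n$ when $n\ge d^{4C_2d^2}$. ∎
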